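# CYCLES AND ASCENT FOR GRADIENT DESCENT ON MMA LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Losses built on persistent homology are trained by gradient descent, and for one-parameter persistence this is backed by convergence theorems. A recent article introduces a loss on the summands of the *Multi-parameter Module Approximation* (MMA) in order to place holes in generated masks. It proves that stochastic subgradient descent converges provided that the filtration never leaves one combinatorial block.

In this article, we show that across blocks the values of this loss and its gradient can be prescribed independently. For any continuous function and any continuous vector field on a ball, we construct a one-layer decoder for a single hollow object whose rescaled loss uniformly approximates the function while its gradient uniformly approximates the field, outside finitely many hyperplanes. Descent can therefore be steered to the maximum of the loss. We also give an explicit $64\times64$ mask with two parameters on which descent with small steps, started in an annulus, cycles forever with high probability and stays away from all critical points. The results hold for the vineyard matching at line spacing at most $1/12$, and for every compatible matching at spacing at most $1/24$. The cycle survives small Gaussian latent noise, and it also occurs for filtrations that are generic almost everywhere.

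## 1 INTRODUCTION

Persistent homology (PH) turns a requirement such as "this mask has one hole" into a loss. For one-parameter PH the usual losses are locally Lipschitz and definable (Carrière et al., 2021). Under standard assumptions, the limit points of stochastic subgradient descent are then critical and the loss values converge (Davis et al., 2020).

Prescribing the *position* of a hole calls for a second parameter. The Topo-CVAE article (Anonymous, 2026), cited below as [A], filters a mask by intensity and by distance to a target. It computes the MMA (Loiseaux et al., 2025) of this bifiltration and rewards the area of the largest summand.

**Challenges in MMA optimization.** Let $\Omega$ be the set of filtrations for which no two cells enter a sampled line at the same time. The loss is locally Lipschitz on $\Omega$ [A, Thm. 12], and descent converges if the model maps *every* parameter into $\Omega$ [A, Cor. 13]. This hypothesis freezes the order of the cells. It also excludes images, since there an edge always enters together with one of its endpoints.

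As $\Omega$ is dense and has full measure, one might expect the restriction to be technical. One might also expect finer lines, a better compatible matching, or the latent noise of a variational autoencoder (VAE) to restore convergence. We test these expectations on the loss of [A] itself.

**Contributions.** We work with one hollow object, with lines of spacing $\delta\le1/12$ that sweep the unit square, and with *admissible* matchings (Definition 1).

1. **Independent loss and gradient.** Up to an additive constant, a fixed scale and an arbitrarily small error, the loss of a one-layer decoder on the unit ball can be any continuous function while its gradient is any continuous field, outside finitely many hyperplanes. The image size grows with the accuracy. See our main result, Theorem 6. Descent can thus track a prescribed flow or climb to the maximum (Corollary 7), and the gradient field does not determine the loss (Corollary 8).
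2. **A cycle at practical resolution.** One explicit $64\times64$ decoder makes small-step descent, started in an annulus, cycle with high probability for all such lines and matchings. This includes the reparameterized gradient with small latent noise. See Theorem 9.
3. **Sharpness of the convergence theorem.** In [A, Cor. 13], "every parameter" cannot be weakened to "almost every parameter". See Corollary 11.

None of this contradicts a theorem of [A].

**Related work.** Convergence results for other multi-parameter descriptors are due to Scoccola et al. (2024) and Mukherjee et al. (2026). The grouping of bars into summands is known to be unstable (Loiseaux et al., 2025, §4.1) and to exhibit monodromy (Cerri et al., 2013; Chambers et al., 2026). The closest precursor of our mechanism is Cai et al. (2020, Ex. 3.8), where elder-rule staircodes depend on how a tie is broken. The jump we use is a degree-one analogue of that example. Our contribution is to show that such jumps can be programmed freely inside a single hole of a mask, and to derive the consequences for training.

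Lee et al. (2018) show that the reparameterized gradient of a discontinuous model omits a boundary term. Gluing affine pieces to prescribe a gradient is a classical idea, which underlies the theorem of Alberti (1991). Daniilidis & Drusvyatskiy (2020) and Ríos-Zertuche (2020) design Lipschitz functions with non-convergent subgradient sequences. In our setting the loss is given, and only a smooth one-layer decoder is chosen.

## 2 BACKGROUND

We write $B$ for the closed Euclidean unit ball of $\mathbb R^m$ and $\sigma(t)=1/(1+e^{-t})$.

**Lines and matchings.** Let $f:\mathcal K\to\mathbb R^2$ be a bifiltration of a finite simplicial or cubical complex. We parametrize the diagonal line $l_c=\{(s,s-c)\}$ by the *time* $s$. A cell of value $(x,y)$ thus enters $l_c$ at time $\max(x,y+c)$.

Throughout, $L$ is a finite set of lines with intercepts $c_j=c_1+(j-1)\delta$, where $\delta\le1/12$. The first intercept is at most $-1$ and the last is at least $1$. For instance, $25$ lines, the number used in [A], sweep the unit square at spacing $1/12$.

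A *matching* injectively assigns to some bars of each line a *successor* on the next line. Bars are non-empty. In our coordinates, a matching is *compatible* [A, Def. 16] if the successor $[b',e')$ of a bar $[b,e)$ satisfies

$$b\le b'\le b+\delta,\qquad e\le e'\le e+\delta,\tag{1}$$

and if, except on the last line, bars without a successor have length at most $2\delta$.

**Definition 1.** A matching is **admissible** if it satisfies (1) and, except on the last line, every bar longer than $1/12$ has a successor.

Every compatible matching is admissible when $\delta\le1/24$. The *vineyard matching* follows the bars continuously through all intermediate lines (Cohen-Steiner et al., 2006). It is admissible for all $\delta\le1/12$, because bar endpoints are nondecreasing and $1$-Lipschitz in $c$. Below, an admissible matching is chosen for each filtration by an arbitrary measurable rule.

**MMA.** Each maximal chain of successors is a *summand*. As in [A], its birth and death corners are the endpoints of its bars, viewed as points of $\mathbb R^2$. Its support consists of the points that lie above some birth corner and strictly below some death corner.

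The *area* $A$ of a summand is the area of its support inside $[0,1]^2$. Its *adjusted area* is $\widetilde A=\omega(b)A$, where $b$ is its earliest birth time. The ramp $\omega$ equals $1$ on $(-\infty,0.8]$ and $0$ on $[0.9,\infty)$.

**Topological loss.** Let $\hat x$ be a mask and $g$ a normalized location function, and put $x=1-\hat x$ and $y=1-g$. The bifiltrations $f=(x,y)$ and $f_{\rm out}=(x,g)$ are extended from pixels to edges and squares by coordinatewise maxima. For one hollow object, the loss of [A, Eqs. (5)–(7)] is

$$\mathcal L=\underbrace{\sum_{q=0,1}\Big(-w_q\widetilde A^{H_q}_1+\alpha\sum_{i\ge2}\widetilde A^{H_q}_i\Big)}_{\mathcal L_{\rm individual}}+\lambda_{\rm out}\sum_iA^{H_0}_{{\rm out},i}.\tag{2}$$

The first part uses the summands of $f$, sorted by decreasing adjusted area, and the second uses those of $f_{\rm out}$. We only require $w_1>0$.

Our pixel grid is $\{0,\dots,N\}^2$, and $g$ is the profile of [A, Eq. (18)] with centre $(0,0)$ and radius $N/2$. After normalization this gives

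$$y(v)=\frac{19|v|^2}{6N^2+16|v|^2}.\tag{3}$$

A *one-layer decoder* sets each $\hat x(v)$, or equivalently each $x(v)$, to the sigmoid of an affine function of $\theta\in\mathbb R^m$.

**Stochastic descent.** As in [A], $\partial\mathcal L(\theta)$ is the convex hull of the limits of gradients at points tending to $\theta$, and $\theta$ is *critical* if $0\in\partial\mathcal L(\theta)$. Let $\gamma_k>0$ be step sizes with $\tau_k:=\sum_{j<k}\gamma_j\to\infty$. We consider two methods, both stopped if they leave $B$.

- **(S)** $\theta_{k+1}=\theta_k-\gamma_k(h_k+\xi_k)$, where $h_k\in\partial\mathcal L(\theta_k)$ and the $\xi_k$ are martingale differences with bounded conditional variance.
- **(R)** $\theta_{k+1}=\theta_k-\gamma_kG(\theta_k+\nu\zeta_k)$, where the $\zeta_k\sim\mathcal N(0,I)$ are independent and $G$ is a bounded measurable field equal to $\nabla\mathcal L$ almost everywhere in $B$.

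Method (R) is the one-sample reparameterized gradient method for the smooth objective $J(\theta)=\mathbb E\,\mathcal L(\theta+\nu\zeta)$.

We say that a statement holds **with high probability** if its probability tends to $1$ as $\sum_k\gamma_k^2\to0$, both for (S) with any fixed variance bound and for (R) with any sufficiently small fixed $\nu>0$. Our statements of this kind also hold surely for (S) when $\sup_k\gamma_k$ and $\sup_k|\xi_k|$ are small enough.

## 3 PRESCRIBING AN MMA LOSS AND ITS GRADIENT

The summand of a hole follows the pixel of that hole which is filled last. We place several candidates for this pixel in one hole and give each its own neck. The depths of the candidates decide which neck the summand reads, and that neck decides its area. The proofs are given in Appendix A.

### 3.1 COMBS

**Definition 2.** Let $M\ge1$ and $N\ge\max(63,5M)$. For $1\le i\le M$, let $a_i,d_i$ be sigmoids of affine functions of $\theta$. Assume that the functions $d_i$ are pairwise distinct and that

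$$0.9<a_i<0.91,\qquad 0.995<d_i<1\qquad\text{on }B.$$

The associated **comb** is the following one-layer decoder. Outside the slit $\Sigma=\{1,\dots,N-1\}\times\{1,2,3\}$ we set $x=0.1$. On $\Sigma$, with columns $1,\dots,N-1$ from left to right, $x$ is given by

$$\begin{array}{c|cccccccccc}
\text{row }3&d_1&0.9&d_2&0.9&\cdots&d_M&0.9&\cdots&0.9&0.95\\
\text{row }2&a_1&0.9&a_2&0.9&\cdots&a_M&0.9&\cdots&0.9&0.95\\
\text{row }1&0.95&0.95&0.95&0.95&\cdots&0.95&0.95&\cdots&0.95&0.95
\end{array}$$

The pixels $(2i-1,2)$ and $(2i-1,3)$ are the $i$-th **neck** and **tip**. The **walls** are the hyperplanes $\{d_i=d_j\}$, $i\ne j$. The $i$-th **region** is $Q_i=\{\theta\in B: d_i(\theta)=\max_jd_j(\theta)\}$.

Thresholded at $1/2$, a comb gives the same mask for all $\theta\in B$, with one component and one hole. Put $R=y(N,4)$ and $r_i=y(2i,4)$. Equation (3) gives

$$\tfrac{19}{22}\le R<0.865,\qquad 0<r_i\le\tfrac4{11},\qquad\text{hence}\quad R-r_i\ge\tfrac12.\tag{4}$$

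**Lemma 3.** *Let $\theta\in Q_i$ lie on no wall. Write $a=a_i(\theta)$, $d=d_i(\theta)$, $r=r_i$ and*

$$\beta(c)=\min\{\max(0.1,R+c),\ \max(a,r+c)\}.$$

*The following hold on every line $l_c$.*

1. *If $\beta(c)<d$, the degree-one barcode of $f$ contains the **main bar** $[\beta(c),d)$. Every other degree-one bar is born at time at least $0.9$ and dies before $d$.*
2. *The degree-zero barcode of $f$ consists of $[\max(0.1,c),\infty)$ and of finite bars born at time at least $0.9$.*
3. *The degree-zero barcode of $f_{\rm out}$ is the single bar $[\max(0.1,c),\infty)$.*

Condition (1) forbids death times to decrease, so the successor of a main bar must be a main bar. This determines the loss exactly. Let $n(t)=u(\delta-u)$, where $u\in[0,\delta)$ is $t-c_1$ modulo $\delta$. The function $n$ is $\delta$-Lipschitz, takes values in $[0,\delta^2/4]$, and is smooth outside $c_1+\delta\mathbb Z$.

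**Proposition 4.** *For every comb there is a constant $C_0$, independent of the admissible matching, such that $\mathcal L=C_0+\ell_i$ on $Q_i$ off the walls, where*

$$\ell_i=w_1\big[(R-r_i)\,a_i+n(a_i-r_i)-(1-r_i)\,d_i\big].\tag{5}$$

*For $|\theta|<1$, the set $\partial\mathcal L(\theta)$ is the convex hull of the limits of $\nabla\ell_i(\theta')$ as $\theta'\to\theta$ in the interior of $Q_i$, over all $i$.*

The ramp $\omega$ is not the cause of the jumps between regions. The proof shows that (5) also holds for the plain loss $-w_1\max_jA^{H_1}_j$.

### 3.2 GENERIC COMBS

The ties inherent in images are not the cause either.

**Proposition 5.** *Consider a comb with $M\ge2$ whose functions $a_1,\dots,a_M,d_1,\dots,d_M$ are non-constant and pairwise distinct. There are a triangulated polygon $\mathcal K$ with $2M$ triangles and a smooth definable map $\Phi$ from $\mathbb R^m$ to the bifiltrations of $\mathcal K$ such that:*

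1. *$\Phi(\theta)\in\Omega$ outside finitely many hyperplanes;*
2. *Proposition 4 holds for $\mathcal L_{\rm individual}\circ\Phi$, with the same regions and with $d_i$ replaced by $1$ in (5).*

### 3.3 FROM COMBS TO PRESCRIBED DYNAMICS

Set $\kappa=w_1/1000$. This scale does not depend on the lines, the dimension or the accuracy.

**Theorem 6.** *Let $U:B\to[-1,1]$ and $V:B\to B$ be continuous, and let $\varepsilon>0$. There are a comb and a constant $C$ such that, for every admissible matching,*

$$|\mathcal L(\theta)-C-\kappa U(\theta)|\le\kappa\varepsilon\qquad\text{for all }\theta\in B\text{ off the walls},$$

$$\partial\mathcal L(\theta)\subseteq\kappa V(\theta)+\kappa\varepsilon B\qquad\text{for all }|\theta|<1.$$

No relation between $U$ and $V$ is assumed, and $V$ need not be a gradient. Training follows $-V$ regardless of $U$.

**Corollary 7.** *Assume further that $V$ is Lipschitz and that $\langle V(\theta),\theta\rangle>0$ when $|\theta|=0.8$. Let $\varphi$ be the flow of $-V$, and let $T,\varepsilon'>0$. If $\varepsilon$ is small enough and $|\theta_0|\le0.8$, then with high probability the iterates stay in $B$ and*

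$$|\theta_k-\varphi_{\kappa(\tau_k-\tau_j)}(\theta_j)|\le\varepsilon'\qquad\text{for all }j\le k\text{ with }\kappa(\tau_k-\tau_j)\le T.$$

For example, take $U(\theta)=-|\theta|^2$ and $V(\theta)=\theta$. Then $\limsup_k|\theta_k|\le\varepsilon'+e^{-T}$. Descent thus ends as close as we wish to the origin, where the loss is within $2\kappa\varepsilon$ of its essential *supremum* on $B$.

The next statement applies to any optimizer that sees only gradients, including momentum methods and Adam.

**Corollary 8.** *For every $\varepsilon>0$ there is a family of combs, indexed by the $1$-Lipschitz functions $U:B\to[-1,1]$, with common walls and a common constant $C$, such that $|\mathcal L_U-C-\kappa U|\le\kappa\varepsilon$ on $B$ off the walls, while $\partial\mathcal L_U(\theta)$ is independent of $U$ for all $|\theta|<1$.*

In particular, no number of gradient queries inside $B$ distinguishes $U$ from $-U$.

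## 4 A CYCLE ON A $64\times64$ MASK

### 4.1 MODEL

Take $m=2$, $N=63$ and $M=12$. For $j=0,\dots,5$, let $\mathbf u_j=(\cos\frac{j\pi}3,\sin\frac{j\pi}3)$ and set

$$p_{2j+1}=\tfrac14\mathbf u_j,\qquad p_{2j+2}=\tfrac34\mathbf u_j.$$

Let $\mathbf v_{2j+1}$ and $\mathbf v_{2j+2}$ be $\mathbf u_j$ rotated counterclockwise by $45^\circ$ and $135^\circ$, respectively. Our comb is

$$a_i(\theta)=\sigma\Big(2.25-\frac{\langle\mathbf v_i,\theta\rangle}{25}\Big),\qquad d_i(\theta)=\sigma\Big(6+\frac{2\langle p_i,\theta\rangle-|p_i|^2}{1000}\Big).\tag{6}$$

Its regions cut the disc into six sectors, each with an inner and an outer part. In $Q_i$ the descent direction is close to $\mathbf v_i$. It points outwards in the inner parts, inwards in the outer parts, and counterclockwise in both.

### 4.2 RESULTS

**Theorem 9.** *Consider the comb (6), with any $L$ as in Section 2 and any admissible matching. If $0.4\le|\theta_0|\le0.7$, then the following hold with high probability.*

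1. *The iterates stay in the annulus $0.39\le|\theta|\le0.71$ and wind around the origin infinitely many times.*
2. *Every iterate and every limit point $\theta$ satisfies $\operatorname{dist}(0,\partial\mathcal L(\theta))\ge w_1/4000$.*
3. *If the iterates eventually avoid the walls, then $\limsup_k\mathcal L(\theta_k)-\liminf_k\mathcal L(\theta_k)\ge w_1/100$. For method (R), this bound holds for $J(\theta_k)$ without the condition on walls.*

For (S), the walls are avoided almost surely if the noise has conditional densities.

**Remark 10.** The cycle survives the reconstruction term of [A]. The proof of items 1 and 2 tolerates adding any $C^1$ function whose gradient has norm at most $w_1/8000$ on $B$, at the cost of halving the bound in item 2. The cross-entropy against the thresholded mask equals $-\sum_i(\log a_i+\log d_i)$ up to a constant. Since $\sum_i\mathbf v_i=0$ and $|a_i-\sigma(2.25)|\le0.09/25$, its gradient has norm at most $12\cdot0.09/625+12\cdot10^{-5}<0.002$. With the weights $\lambda_{\rm topo}=1.5$ and $w_1=15$ of [A], this is below $\lambda_{\rm topo}w_1/8000$.

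**Corollary 11.** *There are a simplicial complex with $24$ triangles and a smooth definable map $\Phi$ on $\mathbb R^2$, with $\Phi(\theta)\in\Omega$ outside finitely many straight lines, such that Theorem 9 holds for $\mathcal L_{\rm individual}\circ\Phi$. Consequently, [A, Cor. 13] becomes false if $\Phi(\theta)\in\Omega$ is required only for almost every $\theta$.*

## 5 CONCLUSIONS

Across blocks, the gradient of the MMA loss (2) need not carry information about its values. This already happens for one-layer decoders whose masks have the requested topology throughout. Finer lines, another admissible matching, small latent noise and almost-everywhere genericity all leave descent free to cycle. A general convergence theorem must therefore change the loss or the algorithm, or restrict the decoder.

Our decoders are designed for the purpose, and we do not claim that the networks trained in [A] cycle. It remains open how often trained networks meet such walls, and whether cycles exist when every pixel is an independent parameter.

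## AI USE STATEMENT

This article was written by an AI system. No code was run, and all numerical constants can be checked by hand.

## REFERENCES

G. Alberti. A Lusin type theorem for gradients. *Journal of Functional Analysis*, 100(1):110–118, 1991.

Anonymous [A]. Multi-parameter topological VAEs for conditioning image generation. Submitted to ICLR 2027, 2026.

M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 44(1):328–348, 2005.

C. Cai, W. Kim, F. Mémoli, and Y. Wang. Elder-rule-staircodes for augmented metric spaces. arXiv:2003.04523, 2020.

M. Carrière, F. Chazal, M. Glisse, Y. Ike, H. Kannan, and Y. Umeda. Optimizing persistent homology based functions. In *ICML*, 2021.

A. Cerri, M. Ethier, and P. Frosini. A study of monodromy in the computation of multidimensional persistence. In *Discrete Geometry for Computer Imagery*, 2013.

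E. W. Chambers, C. Fillmore, S. S. Mukherjee, R. Roy, E. Stephenson, and M. Wintraecken. The singular source of vineyard monodromy. arXiv:2607.01046, 2026.

D. Cohen-Steiner, H. Edelsbrunner, and D. Morozov. Vines and vineyards by updating persistence in linear time. In *SoCG*, 2006.

A. Daniilidis and D. Drusvyatskiy. Pathological subgradient dynamics. *SIAM Journal on Optimization*, 30(2), 2020.

D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 20(1):119–154, 2020.

W. Lee, H. Yu, and H. Yang. Reparameterization gradient for non-differentiable models. In *NeurIPS*, 2018.

D. Loiseaux, M. Carrière, and A. J. Blumberg. Multi-parameter module approximation: an efficient and interpretable invariant for multi-parameter persistence modules with guarantees. *Journal of Applied and Computational Topology*, 9(4), 2025.

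S. Mukherjee, S. N. Samaga, C. Xin, S. Oudot, and T. K. Dey. D-GRIL: End-to-end topological learning with 2-parameter persistence. In *SoCG*, 2026.

R. Ríos-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699, 2020.

L. Scoccola, S. Setlur, D. Loiseaux, M. Carrière, and S. Oudot. Differentiability and optimization of multiparameter persistent homology. In *ICML*, 2024.

## A PROOFS

### A.1 PROOFS OF SECTION 3.1

We start with a standard form of planar duality. Let $\mathcal K$ be a simplicial or cubical disc and $\mathcal K'$ a subcomplex. Cells outside $\mathcal K'$ are *absent*. Join two absent $2$-cells when they share an absent edge. A connected class of absent $2$-cells is a *hole* if none of its absent edges lies on the boundary of the disc.

**Lemma 12.** *For subcomplexes $\mathcal K'\subseteq\mathcal K''$, the rank of $H_1(\mathcal K')\to H_1(\mathcal K'')$ is the number of holes of $\mathcal K'$ that contain a $2$-cell outside $\mathcal K''$.*

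*Proof.* Since $\mathcal K$ is contractible, $H_1(\mathcal K')\cong H_2(\mathcal K,\mathcal K')$ naturally. Orient the $2$-cells coherently. A relative $2$-cycle is then a function on the absent $2$-cells that agrees across absent interior edges and vanishes next to absent boundary edges. The indicators of the holes form a basis of these functions. The map to $H_2(\mathcal K,\mathcal K'')$ is restriction, and the nonzero restricted indicators have disjoint supports. □

*Proof of Lemma 3.* (1) At the point $(s,t)$, a pixel is absent if $x>s$ or $y>t$. A cell is absent exactly when one of its pixels is. Holes therefore correspond to the $8$-connected components of absent pixels that avoid the image border.

Since $y$ increases with both coordinates, every pixel with $y>t$ is joined to the border through such pixels. The holes are thus the $8$-components $P$ of $\{x>s\}$ that avoid the border and satisfy

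$$\max_{v\in P}y\big(v+(1,1)\big)\le t.$$

Consider the component of the $i$-th tip.

- For $s<0.1$, it is the whole grid.
- For $0.1\le s<a$, it lies in $\Sigma$ and contains the neck, row $1$ and the pixel $(N-1,3)$. The maximum above is $R$.
- For $a\le s<d$, it is the tip alone. The maximum is $r$.

On $l_c$, the tip therefore lies in a hole exactly for $\beta(c)\le s<d$.

All pixels of a hole at time $s$ have $y\le s-c$. By Lemma 12, the rank from time $s$ to time $s'\ge s$ counts the holes at time $s$ that contain a pixel with $x>s'$. Let $d'<d$ be the largest value of $x$ away from the tip. The rank vanishes for $s'\ge d$. For $d'\le s'<d$, it is $1$ if $s\ge\beta(c)$ and $0$ otherwise. Hence the only possible bar dying after $d'$ is $[\beta(c),d)$, and it occurs when $\beta(c)<d$.

Before time $0.9$ the only possible hole is $\Sigma$, which contains the tip. No other bar is alive at such times.

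(2) The origin has the least value $(0.1,0)$, which gives the infinite bar. Every other pixel outside the rectangle $\Sigma$ has a left or lower neighbour outside $\Sigma$, and this neighbour has smaller $y$. Before time $0.9$ the sublevel complex is thus empty or connected.

(3) Every pixel other than $(N,N)$ has a right or upper neighbour whose value of $x$ is no larger. Outside $\Sigma$, take such a neighbour outside $\Sigma$. For a neck take the right neighbour, and for any other pixel of $\Sigma$ take the upper one. This neighbour has smaller $g$. Every non-empty sublevel complex of $f_{\rm out}$ is therefore connected and contains $(N,N)$, whose value is $(0.1,0)$. □

*Proof of Proposition 4.* We keep the notation of Lemma 3.

*Degree zero.* By admissibility, the infinite bars form one summand for $f$ and one for $f_{\rm out}$. Neither depends on $\theta$. All other summands of $f$ have adjusted area zero, and $f_{\rm out}$ has no others. The degree-zero terms of (2) are therefore constant.

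*The main summand.* Let $k$ be the last index with $c_k\le a-r$. The lines $l_{c_k}$ and $l_{c_{k+1}}$ both exist, since $|a-r|<1$. For $j\le k$, the main bar on $l_{c_j}$ has length at least $d-a>0.085>1/12$, so it has a successor. By (1) and Lemma 3, any successor of a main bar is a main bar.

One summand $\mathbb I$ thus contains the main bars on $l_{c_1},\dots,l_{c_{k+1}}$, and possibly later main bars. Its earliest birth time is $\beta(c_1)=0.1$, so its weight is $1$. All bars outside $\mathbb I$ are born at time at least $0.9$, so all other summands have weight $0$. The degree-one term of (2) is therefore $-w_1A(\mathbb I)$.

*Its area.* The death corners of $\mathbb I$ have the form $(d,d-c_j)$. As $c_1\le-1$, the points of the unit square strictly below one of them form $[0,d)\times[0,1]$. Birth corners after the line $l_{c_{k+1}}$ have the form $(r+c_j,r)$ and are redundant.

On each line, the birth corner is the lower of two points: the first point above $(0.1,R)$ and the first point above $(a,r)$. Let $o=(o_1,o_2)$ be $(0.1,R)$ or $(a,r)$, and write $o_1-o_2=c_j+u$ with $0\le u<\delta$. Then $1\le j\le k$. Among the first points above $o$ on the lines of $L$, each lies above one of

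$$(o_1,o_2+u)\in l_{c_j},\qquad(o_1+\delta-u,o_2)\in l_{c_{j+1}}.$$

These two points generate the quadrant above $o$ minus the notch $[o_1,o_1+\delta-u)\times[o_2,o_2+u)$. The notch has area $n(o_1-o_2)$.

We have $0.1+\delta\le a$, $a+\delta\le d$, $r+\delta\le R$ and $R+\delta\le1$. Each of the two notches therefore lies in $[0,d)\times[0,1]$ and misses the other quadrant. It follows that

$$A(\mathbb I)=(d-0.1)(1-R)+(d-a)(R-r)-n(0.1-R)-n(a-r).\tag{7}$$

This gives (5). Moreover $A(\mathbb I)>0.11$, while every other degree-one summand has area at most $0.1$. This justifies the comment on the plain loss.

*Subgradients.* The walls and the kinks of the functions $n(a_i-r_i)$ lie on finitely many hyperplanes. These cut the open ball into convex open pieces, on each of which $\mathcal L$ agrees with a smooth function on $\mathbb R^m$. If $\mathcal L$ is differentiable at a boundary point of a piece, its gradient there equals that of the smooth function, since the piece is open and convex. Points on the hyperplanes thus contribute no further limits of gradients. □

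### A.2 PROOFS OF SECTION 3.2

*Proof of Proposition 5.* Glue triangles $P_1,\dots,P_M$ in a strip, with $P_j$ and $P_{j+1}$ sharing an edge $e_j$. Attach a triangle $T_i$ along a free edge $e_i'$ of each $P_i$. Let $e_0$ be the remaining edge of $P_1$. The boundary edges other than $e_0$ form a path $\Gamma$ through all the vertices.

Give the cells of $\Gamma$ constant monotone values in $(-2,-1)^2$, and assign the other values as follows.

| Cell | Value |
|---|---|
| $e_0$ | $(x_0,R)$, with a constant $x_0\in(0.1,0.2)$ |
| $e_i'$ | $(a_i(\theta),r_i)$ |
| $e_j$, $j\ge1$ | a constant in $(2,3)\times(R,1)$ |
| $P_j$ | a constant in $(3,4)\times(1,2)$ |
| $T_i$ | $(5+d_i(\theta),y_i)$, with a constant $y_i\in(1,2)$ |

This defines a bifiltration $\Phi(\theta)$ for every $\theta\in\mathbb R^m$. The map $\Phi$ is smooth and definable in $\mathbb R_{\exp}$.

(1) A tie on $l_c$ between cells of values $(x,y)$ and $(x',y')$ forces one of the equations $x=x'$, $y=y'$, $x=y'+c$ and $x'=y+c$. Choose the free constants so that none of these holds between constants for any line of $L$. This is possible because $R,r_1,\dots,r_M$ are distinct. Each remaining equation involves some $a_i$ or $d_i$, and holds on at most a hyperplane.

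(2) The path $\Gamma$ enters before all other cells. Each finite degree-zero death corner thus has a negative coordinate, and its summand has area zero. The infinite summand is constant.

Let $\theta\in Q_i$ lie on no wall, and let $c\le2$. The triangle $T_i$ is the last cell to enter $l_c$, at time $5+d$. Until then, it lies in a hole exactly when one of the edges $e_0,\dots,e_{i-1},e_i'$ is present. The first such time is $\beta(c)$, with $x_0$ in place of $0.1$. Before time $0.9$, the only edge outside $\Gamma$ that can be present is $e_0$. Lemma 12 now gives item 1 of Lemma 3, with death time $5+d$. On lines with $c>2$, all degree-one bars are born after time $2$, so their birth corners contribute no area.

As in the proof of Proposition 4, one summand contains the main bars up to $l_{c_{k+1}}$, and all other summands have weight zero. The first death corner of this summand lies strictly above the unit square. Its area is therefore (7), with $1$ in place of $d$ and $x_0$ in place of $0.1$. The argument for subgradients is unchanged. □

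### A.3 PROOFS OF SECTION 3.3

*Proof of Theorem 6.* For $t\in[2.2,2.3]$ we have $0.9<\sigma(t)<0.91$ and $\sigma'(t)\ge0.0819$. On this interval define

$$\Psi(t)=w_1\big[\tfrac{19}{22}\sigma(t)+n(\sigma(t))\big].$$

The function $\Psi$ is continuous, and smooth outside finitely many kinks. Away from the kinks,

$$\Psi'\ge0.0819\,\big(\tfrac{19}{22}-\tfrac1{12}\big)\,w_1\ge w_1/16.$$

Hence $\Psi-\Psi(2.25)$ takes every value in $[-\kappa,\kappa]$ on the interval $|t-2.25|\le0.016$. Choose a finite set $\mathcal T$ in that interval, containing no kink, on which $\Psi-\Psi(2.25)$ comes within $\kappa\varepsilon/4$ of every such value.

Next choose $\varrho\in(0,0.01)$ with two properties. First, $U$ and $V$ vary by at most $\varepsilon/4$ over distances at most $\varrho$. Second, whenever $t\in\mathcal T$ and $|t'-t|\le\varrho$, the point $t'$ is not a kink and

$$|\Psi(t')-\Psi(t)|\le\kappa\varepsilon/4,\qquad|\Psi'(t')/\Psi'(t)-1|\le\varepsilon/4.$$

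Take distinct points $p_1,\dots,p_M\in B$ such that every point of $B$ is within $\varrho$ of one of them. Choose $t_i\in\mathcal T$ with $|\Psi(t_i)-\Psi(2.25)-\kappa U(p_i)|\le\kappa\varepsilon/4$. For $0<\mu\le0.1$, set

$$\lambda_i(\theta)=t_i+\frac{\kappa\langle V(p_i),\theta-p_i\rangle}{\Psi'(t_i)},\qquad a_i=\sigma\circ\lambda_i,\qquad d_i(\theta)=\sigma\big(6+\mu(2\langle p_i,\theta\rangle-|p_i|^2)\big).$$

On $B$ we have $|\lambda_i-2.25|\le0.016+2\cdot0.016<0.05$ and $d_i\ge\sigma(5.7)>0.995$. These functions therefore define a comb for every large $N$. Its region $Q_i$ is the Voronoi cell of $p_i$ in $B$.

On $Q_i$ we have $|\theta-p_i|\le\varrho$, and hence $|\lambda_i(\theta)-t_i|\le\varrho$. Our choices then give, on $Q_i$,

$$|\Psi\circ\lambda_i-\Psi(2.25)-\kappa U|\le\tfrac34\kappa\varepsilon,\qquad|\nabla(\Psi\circ\lambda_i)-\kappa V|\le\tfrac12\kappa\varepsilon.$$

Finally, let $N\to\infty$ and $\mu\to0$ with everything else fixed. Then $R\to19/22$ and $r_i\to0$, while the regions do not change. The compact set $a_i(Q_i)$ avoids the kinks of $n$. By (5), $\ell_i$ therefore converges to $\Psi\circ\lambda_i-w_1\sigma(6)$ uniformly on $Q_i$, together with its gradient. Fix $N$ and $\mu$ so that both errors are at most $\kappa\varepsilon/4$ for all $i$. Proposition 4 concludes, with $C=C_0+\Psi(2.25)-w_1\sigma(6)$. □

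We pass from iterates to paths by the usual interpolation of stochastic approximation (Benaïm et al., 2005). Let $D_\eta(\theta)$ be the closed convex hull of $\bigcup_{|\theta'-\theta|\le\eta}\partial\mathcal L(\theta')+\eta B$.

**Lemma 13.** *Let $\mathcal L$ be a loss as in Proposition 4 or 5, let $0<\eta\le0.01$, and let $|\theta_0|\le0.8$. With high probability there is a continuous piecewise linear path $z$, with $z(0)=\theta_0$, such that for as long as $|z|\le0.9$,*

$$|z(t)-\theta_k|\le\eta\quad\text{for }t\in[\tau_k,\tau_{k+1}],\qquad-\dot z(t)\in D_\eta(z(t)).$$

*Here $\dot z$ is the right derivative.*

*Proof.* Write (R) in the form (S), taking for $h_k$ the conditional mean of $G(\theta_k+\nu\zeta_k)$. Its noise is then bounded by $2\sup|G|$.

For both methods, $h_k\in D_{\eta/2}(\theta_k)$ whenever $|\theta_k|\le0.95$. This is immediate for (S). For (R), conditioning on $|\nu\zeta_k|\le\eta/2$ changes the mean by at most $2\sup|G|\cdot\mathbb P(|\nu\zeta_k|>\eta/2)$, which is below $\eta/2$ for small $\nu$. In particular, these $h_k$ are bounded by a constant $K$.

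Let $X_k=\sum_{j<k}\gamma_j\xi_j$, frozen if the method stops, and let $S^2$ be the variance bound. Doob's maximal inequality gives

$$\mathbb P\big(\sup_k|X_k|>\eta/4\big)\le16S^2\eta^{-2}\sum_k\gamma_k^2.$$

Work outside this event, with steps small enough that $K\gamma_k\le\eta/4$. Set $z(t)=\theta_k+X_k-(t-\tau_k)h_k$ on $[\tau_k,\tau_{k+1}]$. The update rule makes $z$ continuous. As long as $|z|\le0.9$, we have $|z(t)-\theta_k|\le\eta/2$, and hence

$$-\dot z(t)=h_k\in D_{\eta/2}(\theta_k)\subseteq D_\eta(z(t)).$$

If $|\xi_k|\le\eta/2$ in (S), we can absorb $\xi_k$ into $h_k$ and take $X_k=0$. The conclusion then holds surely. □

*Proof of Corollary 7.* Let $\Lambda$ be a Lipschitz constant of $V$. By Theorem 6, the path of Lemma 13 satisfies

$$|\dot z+\kappa V(z)|\le\kappa\varepsilon'',\qquad\varepsilon''=\varepsilon+\Lambda\eta+\eta/\kappa.$$

For small $\varepsilon$ and $\eta$, the velocity $\dot z$ points strictly inwards on the sphere of radius $0.8$. So $|z|\le0.8$ at all times. For small $\eta$, the flow $\varphi$ also preserves the ball of radius $0.8+\eta$, which contains the iterates. Grönwall's inequality bounds the distance in the statement by $\eta+(\eta+\varepsilon''T)e^{\Lambda T}$. This is at most $\varepsilon'$ when $\varepsilon$ and $\eta$ are small. □

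*Proof of Corollary 8.* Follow the proof of Theorem 6 with $V=0$. The same $\mathcal T$, $\varrho$ and $p_i$ serve for all $1$-Lipschitz $U$. There are finitely many tuples $(t_i)\in\mathcal T^M$, so the same $N$ and $\mu$ serve as well, and hence the same $C$. Only the constants $a_i=\sigma(t_i)$ depend on $U$. They do not appear in $\nabla\ell_i=-w_1(1-r_i)\nabla d_i$. □

### A.4 PROOFS OF SECTION 4

*Proof of Theorem 9.* *Regions.* The regions are the Voronoi cells of the points $p_i$. The union $Q_{2j+1}\cup Q_{2j+2}$ is the sector of $B$ within $30^\circ$ of $\mathbf u_j$. The line $\langle\mathbf u_j,\theta\rangle=1/2$ separates its inner part $Q_{2j+1}$ from its outer part $Q_{2j+2}$.

*Gradients.* Wherever $\ell_i$ is differentiable, (5) and (6) give

$$-\frac{\nabla\ell_i}{w_1}=\big(R-r_i+n'(a_i-r_i)\big)\frac{a_i(1-a_i)}{25}\,\mathbf v_i+(1-r_i)\frac{d_i(1-d_i)}{500}\,p_i.\tag{8}$$

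By (4), the coefficient of $\mathbf v_i$ is at least $\frac5{12}\cdot\frac{0.08}{25}=\frac1{750}$. The second term has norm below $10^{-5}$.

Let $0.4\le|z|\le0.7$, and let $\theta\in Q_i$ satisfy $|\theta-z|\le0.01$. The angle between $z$ and $\theta$ is below $1.5^\circ$. The oriented angle from $z$ to $\mathbf v_i$ thus lies in $[13.5^\circ,76.5^\circ]$ if $Q_i$ is inner, and in $[103.5^\circ,166.5^\circ]$ if $Q_i$ is outer. When $|z|=0.4$, the region is inner. When $|z|=0.7$, it is outer, because $0.69\cos30^\circ>1/2$.

We have $\sin13.5^\circ>0.2$ and $0.2/750-10^{-5}>1/4000$. By Proposition 4, every vector of $-\partial\mathcal L(\theta)$ therefore has, in the polar frame at $z$:

- angular component at least $w_1/4000$;
- radial component at least $w_1/4000$ if $|z|=0.4$;
- radial component at most $-w_1/4000$ if $|z|=0.7$.

*Items 1 and 2.* Take $\eta=\min(0.01,w_1/10^4)$ in Lemma 13. The three inequalities are linear, so they hold for $\dot z$ with a loss of at most $\eta$. The path $z$ therefore cannot leave the annulus $0.4\le|z|\le0.7$, and its angular speed is bounded below by a positive constant. Since $\tau_k\to\infty$, item 1 follows. The angular inequality applies to every $\theta$ with $0.39\le|\theta|\le0.71$, which gives item 2. The same argument works with margins $w_1/8000$, as used in Remark 10.

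*Item 3.* Rewrite (5) as

$$\ell_i/w_1=Ra_i-d_i+r_i(d_i-a_i)+n(a_i-r_i).$$

On $B$, any two values of the $a_i$ differ by less than $0.01$, and any two values of the $d_i$ differ by less than $10^{-4}$. Also $0.085<d_i-a_i<0.1$ and $0\le n<0.002$. Equation (3) gives

$$r_{12}>r_{11}=\tfrac{9500}{31814}>0.29,\qquad r_1<r_2=\tfrac{608}{24326}<0.03.$$

Let $\theta$ lie in the sector of $\mathbf u_5$ and $\theta'$ in the sector of $\mathbf u_0$, both off the walls. Then

$$\frac{\mathcal L(\theta)-\mathcal L(\theta')}{w_1}\ge-0.0087-0.0001+(0.29\cdot0.085-0.003)-0.002>0.0108.$$

The path $z$ crosses the rays through $\mathbf u_0$ and $\mathbf u_5$ at arbitrarily late times. At each crossing, the disc of radius $0.1$ around the current iterate lies in the corresponding sector. This proves the bound for $\mathcal L(\theta_k)$.

The loss is bounded on $\mathbb R^2$, since the number of summands is bounded and each area is at most $1$. The Gaussian mass outside the disc of radius $0.1$ tends to $0$ with $\nu$. For small $\nu$, the values of $J$ at these two families of iterates therefore differ by at least $w_1/100$. □

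*Proof of Corollary 11.* The vectors $\mathbf v_i$ are distinct and nonzero, and so are the points $p_i$. Proposition 5 thus applies to the comb (6). Replacing $d_i$ by $1$ in (5) removes the second term of (8) and preserves the estimates of item 3. The proof of Theorem 9 therefore applies unchanged.

The only term of the loss that varies on $B$ is the degree-one term. It satisfies the regularity hypothesis of [A, Cor. 13] by [A, Prop. 31]. Run (S) with small square-summable steps and with independent noise, uniform on a small disc centred at the origin. The iterates are surely bounded, so [A, Assumption 17] holds. Almost surely, $\Phi(\theta_k)\in\Omega$ for every $k\ge1$. Yet no limit point is critical, and almost surely the loss values do not converge. □
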